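# Minimax rates for response prediction for latent structure network time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a response from $N$ time series of $M$ random graphs on $n$ nodes, when only some of the series are labeled. Acharyya, Sanna Passino, Trosset and Priebe proved that spectral embedding followed by raw stress embedding approaches the oracle prediction. They asked for the rate and for the number of auxiliary series needed. We answer both questions for well-conditioned probability matrices. Let $\Lambda$ be the signal-to-noise ratio of one node, which is $n\sqrt{NM}$ in their normalization. On dense graphs their predictor has error $O_P(\sqrt{\log n/\Lambda})$, and this is sharp. Their model forces at least one node to trace the latent regressor exactly. If $q$ nodes do so, a new polynomial-time predictor has error $O_P(\sqrt{(1/q+(\log n)/N)/\Lambda})$, even at bounded degrees. This rate is minimax when the number of labels is fixed and $q\le n^{1-\varepsilon}$.

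## 1 Introduction

Many experiments record a whole evolving network for each experimental unit. Random dot product graphs describe a single network through latent vectors attached to its nodes (Athreya et al., 2018). Jones and Rubin-Delanchy (2020) extended this description to several layers. Baum et al. (2024) treated layers and time together by *doubly unfolded adjacency spectral embedding* (DUASE), for which row-wise error bounds are available (Baum et al., 2024, 2025).

When the embedded objects lie along a curve, position on the curve can serve as a regressor. This gives consistent prediction of responses attached to nodes (Acharyya et al., 2023) and to graphs (Acharyya et al., 2024). The closest work to ours is Acharyya et al. (2025), which attaches responses to time series of graphs. Its main result, Theorem 3, combines DUASE with the continuity of raw stress embedding (Trosset and Priebe, 2024). It states that the resulting prediction differs by $o_P(1)$ from the prediction based on the true regressors, for a fixed number of labels and $M,N=o(n)$. The rate is left as an open problem. Quantitative results exist for stress minimization and classical scaling (Arias-Castro and Vishwanath, 2023; Vishwanath and Arias-Castro, 2025), but we know of no rate or lower bound for this prediction problem.

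In this paper, we find the rate of that predictor on dense graphs and show that it is not optimal. We construct a predictor with error of order
$$\psi=\sqrt{\frac1\Lambda\Big(\frac1q+\frac{\log n}{N}\Big)},\tag{1}$$
and we prove a lower bound that matches it for a fixed number of labels and $q\le n^{1-\varepsilon}$. The upper bound allows sparse graphs, any number of labels, and any growth of $M$ and $N$ relative to $n$. The value $q=1$ is always admissible. In a simple example the new predictor improves on the old one by a factor of order at least $\sqrt N$.

Several of our tools are borrowed. Screening coordinates by variance comes from sparse principal component analysis (Johnstone and Lu, 2009), and node splitting is used in network cross-validation (Chen and Lei, 2018). The lower bound adapts moment matching (Lepski et al., 1999) in the form used by Carpentier et al. (2021) to estimate the smallest of many Gaussian means.

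Section 2 fixes notation, Section 3 gives the model and algorithms, and Section 4 states the results. Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Important definitions, notations and terminologies

We write $[n]=\{1,\dots,n\}$, $m_1=nN$ and $m_2=nM$. The spectral or Euclidean norm is $\|\cdot\|$, the largest row norm is $\|\cdot\|_{2,\infty}$, and $\operatorname{sym}S=(S+S^T)/2$. The projection onto the centered Euclidean ball of radius $B$ is $\Pi_B$. For sequences indexed by $[N]$, put
$$\operatorname{Cov}(a,b)=\frac1N\sum_k(a_k-\bar a)(b_k-\bar b)^T,\qquad \operatorname{Gini}(a)=\frac1{N^2}\sum_{k,j}|a_k-a_j|.$$
Also $\operatorname{Var}a=\operatorname{Cov}(a,a)$ and $\operatorname{rms}(a)=(N^{-1}\sum_k\|a_k\|^2)^{1/2}$. A subscript $s$ restricts an average to $k\le s$. "W.h.p." means with probability tending to one.

### 2.1 Preliminaries on multilayer graphs and DUASE

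Graph $l\in[M]$ of series $k\in[N]$ is directed and has no loops. Given the probability matrices $P^{(k,l)}$, all off-diagonal entries $A^{(k,l)}_{ij}$ are independent Bernoulli$(P^{(k,l)}_{ij})$ variables. The block matrices $\mathcal A=(A^{(k,l)})$ and $\mathcal P=(P^{(k,l)})$ have size $m_1\times m_2$, with rows indexed by $(k,i)$ and columns by $(l,j)$.

If $U\Sigma V^T$ is the rank-$d$ truncated singular value decomposition of $\mathcal P$, its DUASE is $X_{\mathcal P}=U\Sigma^{1/2}$. The $n$ rows of series $k$ form $X^{(k)}_{\mathcal P}$. We define $X_{\mathcal A}$ and $X^{(k)}_{\mathcal A}$ likewise.

### 2.2 Raw stress embedding

A raw stress embedding of a dissimilarity matrix $\hat\Delta$ is any global minimizer $z\in\mathbb R^N$ of $\sum_{k,j}(|z_k-z_j|-\hat\Delta_{kj})^2$.

## 3 Model and Methodology

Series $k$ has an unobserved scalar pre-image $t_k$. For some $\chi>0$,
$$\|X^{(k)}_{\mathcal P}-X^{(j)}_{\mathcal P}\|_{2,\infty}=\chi|t_k-t_j|\qquad\text{for all }k,j.\tag{2}$$
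Acharyya et al. (2025) take $\chi=1$ in their theorem and allow a rescaling in their simulations. We let $\chi$ be unknown and possibly random. A node is a *witness* if its row attains the maximum in (2) for every pair $k,j$.

For $k\le s$ we observe $y_k=\alpha+\beta t_k+\epsilon_k$. The $\epsilon_k$ are i.i.d. $N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$, and are independent of everything else. Let $2\le s<r\le N$. Least squares with regressors $z$ predicts the response of series $r$ by
$$\operatorname{LS}_r(z)=\bar y_s+\frac{\operatorname{Cov}_s(y,z)}{\operatorname{Var}_s z}(z_r-\bar z_s).$$
This value is unchanged by invertible affine maps of $z$. The oracle prediction is $\hat y_r=\operatorname{LS}_r(t)$. The predictor of Acharyya et al. is $\tilde y_r=\operatorname{LS}_r(\hat z)$, where $\hat z$ is a raw stress embedding of the distances $\|X^{(k)}_{\mathcal A}-X^{(j)}_{\mathcal A}\|_{2,\infty}$.

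That predictor maximizes over noisy nodes separately for each pair of series. We instead use all the series to find the nodes that vary most, and then average those nodes. Algorithm 1 produces three versions of the embedding from disjoint sets of edges, expressed in a common frame. Its inputs $d,\rho,\kappa$ are those of Assumption 1 below. Put
$$D=\rho nM,\qquad \eta=\sqrt{\frac{\log n}{ND}},\qquad B=6\kappa^2\Big(1+\sqrt{N/\log n}\Big).$$

**Algorithm 1 (SplitEmb).**

1. Assign the nodes independently and uniformly to four groups $p\in\mathbb Z_4$. Let $\mathcal A_{pp'}$ have the rows of group $p$ and the columns of group $p'$. Call $p'-p$ its *offset*.
2. In $\mathcal A_{pp}$, set to zero the rows and columns with sum above $2m\rho$, where $m$ is its number of rows plus columns. Multiply the matrices of top $d$ left and right singular vectors by $\sqrt{m_1}$ and $\sqrt{m_2}$, respectively. Apply $\Pi_{3\kappa}$ to every row, obtaining $\hat U_p$ and $\hat V_p$.
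3. For $p\ne p'$, set
$$L_{pp'}=\frac{\mathcal A_{pp'}\hat V_{p'}}{\rho m_2},\qquad R_{pp'}=\frac{\mathcal A_{pp'}^T\hat U_p}{\rho m_1},\qquad Z_{pp'}=\frac{\hat U_p^TL_{pp'}}{m_1}.$$
4. Set $T_0=I$ and $T_{p+1}=Z_{p-1,p+1}^{-1}Z_{p-1,p}T_p$ for $p=0,1,2$. For all $p$ set $T'_p=(Z_{p,p+1}T_{p+1})^{-T}$. Compute
$$\Gamma_X=\operatorname{sym}\frac1{m_1}\sum_p(L_{p,p+1}T_{p+1})^TL_{p,p+2}T_{p+2},$$
$$\Gamma_Y=\operatorname{sym}\frac1{m_2}\sum_p(R_{p-1,p}T'_{p-1})^TR_{p-2,p}T'_{p-2}.$$
5. Let $W=\Gamma_X^{-1/2}(\Gamma_X^{1/2}\Gamma_Y\Gamma_X^{1/2})^{1/2}\Gamma_X^{-1/2}$, the unique positive definite solution of $W\Gamma_XW=\Gamma_Y$. Set $G_p=T_pW^{1/2}$.
6. For $i$ in group $p$, let $\ell^{[h]}_{ki}$ be row $(k,i)$ of $L_{p,p+h}$, written as a column. Return $\hat x^{[1]}_{ki}=G_{p+1}^T\Pi_B\ell^{[1]}_{ki}$ and $\hat x^{[h]}_{ki}=G_{p+h}^T\ell^{[h]}_{ki}$ for $h=2,3$.

**Algorithm 2 (PredWitness), with threshold $C_1$.**

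1. Compute $\hat S_{ij}=\operatorname{Cov}(\hat x^{[1]}_{\cdot i},\hat x^{[2]}_{\cdot j})$. Let $\hat\lambda_i$ be the top eigenvalue of $\operatorname{sym}\hat S_{ii}$, with unit eigenvector $\hat u_i$. Let $i^*$ attain $\hat\lambda=\max_i\hat\lambda_i$.
2. Select $\mathcal I=\{i:\hat\lambda_i\ge\hat\lambda-C_1\eta\hat\lambda^{1/2}\}$. Choose signs so that $\hat u_i^T\hat S_{ii^*}\hat u_{i^*}\ge0$.
3. Set $\check z_k=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\hat u_i^T\hat x^{[3]}_{ki}$ and return $\check y_r=\operatorname{LS}_r(\check z)$.

If a step is undefined, return zero. Both algorithms run in polynomial time.

A *model* is a joint law of $(t,\mathcal P)$. We consider sequences of models with $n,N\to\infty$. The quantities $d$, $\kappa\ge1$, $\alpha$, $\beta$, $\sigma_\epsilon$ are fixed, as is a function $\omega$ with $\omega(x)\to0$ as $x\to0$. Everything else may vary, including $M$, $s$, $r$, $\rho\in(0,1]$, $\Lambda\ge1$ and $q\ge1$.

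**Assumption 1.** Almost surely, $\mathcal P$ has rank $d$, entries in $[0,\rho]$, and $\sigma_d(\mathcal P)\ge\rho n\sqrt{NM}/\kappa$.

**Assumption 2.** Almost surely, (2) holds with $\chi^2n\sqrt{NM}\ge\Lambda$, and there are at least $q$ witnesses.

**Assumption 3.** The $t_k$ are i.i.d. on $[0,1]$, and each interval of length $x$ has probability at most $\omega(x)$.

Two of these conditions are not listed by Acharyya et al. (2025). The singular value bound is the usual nondegeneracy condition in DUASE theory (compare Baum et al., 2025, Assumption 1). Assumption 3 excludes atoms, which for fixed $s$ would leave $\hat y_r$ undefined with positive probability. Every atomless law of bounded support is covered after rescaling. Taking $q=1$ imposes no condition, by Proposition 1 below.

## 4 Theoretical results

Besides classical inequalities, we use one result from the literature. It controls step 2 of Algorithm 1.

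**Theorem 1** (Le et al., 2017, Theorem 2.1 with $r=1$). *Let $A$ be the adjacency matrix of a graph on $m$ vertices with independent edges of probabilities $p_{ij}$, and let $d_0=m\max p_{ij}$. With probability at least $1-1/m$ the following holds. Choose any set of at most $10m/d_0$ vertices and reduce the weights of their edges arbitrarily. If the resulting matrix $A'$ has maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt{d_0}+\sqrt{d'})$, with $C$ absolute.*

Our first two propositions describe the geometry behind Algorithm 2.

**Proposition 1.** *Under (2), a witness exists. Its row in $X^{(k)}_{\mathcal P}$ equals $w+\chi t_ku$ for a vector $w$ and a unit vector $u$ that do not depend on $k$.*

By (2), every projection of every node is a $\chi$-Lipschitz function of $t$. Witnesses therefore have the largest possible variance. The next result is a quantitative converse.

**Proposition 2.** *Suppose $|f_k-f_j|\le|t_k-t_j|$ for all $k,j$, and $t$ is not constant. For some sign $\varsigma$, the sequence $t-\varsigma f$ is nondecreasing in $t$ and*
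$$\operatorname{Gini}(t-\varsigma f)\le\frac{4(\operatorname{Var}t-\operatorname{Var}f)}{\operatorname{Gini}(t)}.$$

The bound is linear in the variance deficit. This lets us work without any gap between the witnesses and the other nodes.

**Proposition 3.** *There are $C_0,C_1$, depending only on $(d,\kappa,\omega)$, with the following property. Suppose that Assumptions 1–3 hold, that $\rho n\min(M,N)\ge C_0$, and that $\psi\to0$. Then some random invertible affine image of $\check z$, independent of $\epsilon$, equals $t+e$ with*
$$|e_r|+\frac1s\sum_{k\le s}(|e_k|+e_k^2)=O_P(\psi).\tag{3}$$

Our main theorem transfers this bound to the prediction.

**Theorem 2.** *In the setting of Proposition 3,*
$$|\check y_r-\hat y_r|=O_P\left(\sqrt{\frac1\Lambda\Big(\frac1q+\frac{\log n}N\Big)}\right).$$

The sequence of models is arbitrary, so the bound is uniform over the class. The algorithms use neither $q$ nor $\Lambda$.

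In the setting of Acharyya et al. (2025), $\chi$ is constant, so we may take $\Lambda\asymp n\sqrt{NM}$. The degree condition is then automatic, because (5) below gives $\rho\gtrsim\sqrt{N/M}$ and they assume $M=o(n)$. Theorem 2 also allows $M=1$ with bounded expected degrees, provided $q\to\infty$ and $N/\log n\to\infty$.

We now bound the error of every possible method.

**Theorem 3.** *Let $\beta\ne0$, $\kappa\ge8d$ and $\omega(x)\ge2x$. Suppose $q\le n/(128d)^2$ and $1\le\Lambda\le\rho nM/64$. Put*
$$\underline\psi=\max\left\{\frac1{\sqrt{q\Lambda}},\ \Big(\frac{\log(n/q)}{\log n}\Big)^2\min\Big(\sqrt{\frac{\log n}{N\Lambda}},\frac1{\sqrt s}\Big)\right\}.$$
*There is $c=c(\beta,\sigma_\epsilon)>0$ such that, for every possibly randomized predictor $y^\circ$ based on $(\mathcal A,y_1,\dots,y_s)$, some model satisfying Assumptions 1–3 has*
$$\mathbb P\big(|y^\circ-\hat y_r|\ge c\underline\psi\big)\ge1/12.$$

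The first term is the cost of measuring series $r$, and the second is the cost of not knowing the witnesses. For $q\le n^{1-\varepsilon}$, the two theorems match whenever $s\log n=O(N\Lambda)$. This covers every $s$ if $\Lambda\ge\log n$.

**Corollary 1.** *Fix $s$ and $\varepsilon>0$. Suppose $q\le n^{1-\varepsilon}$, $\rho n\min(M,N)\ge C_0$, and the conditions of Theorem 3 hold. A uniformly consistent predictor of $\hat y_r$ exists if and only if*
$$q\Lambda\to\infty\quad\text{and}\quad N\Lambda/\log n\to\infty.$$
*In that case the minimax rate is $\psi$. It has order $(q\Lambda)^{-1/2}$ if and only if $N\gtrsim q\log n$.*

Thus, at a given signal-to-noise ratio, a small accuracy $\delta\gtrsim(q\Lambda)^{-1/2}$ requires order $\log n/(\Lambda\delta^2)$ series. Series beyond order $q\log n$ do not improve the rate.

Our last result gives the rate of the original predictor.

**Theorem 4.** *Let $M,N\le n$.*

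*(a) If Assumptions 1–3 hold with $\rho=1$, and $\Lambda/\log n\to\infty$, then $|\tilde y_r-\hat y_r|=O_P(\sqrt{\log n/\Lambda})$.*

*(b) Fix $s$ and let the $t_k$ be uniform. Let all entries of $P^{(k,l)}$ equal $\varrho(1+t_k)/4$, where $\varrho=\big(\frac3{7N}\sum_j(1+t_j)^2\big)^{1/2}$. This model satisfies the hypotheses of (a), with $\chi=\frac12(3M/(7N))^{1/4}$, $\Lambda=nM/7$ and $q=n$. In it,*
$$\sqrt{nM/\log n}\;(\tilde y_r-\hat y_r)$$
*converges in distribution to an almost surely nonzero limit, whereas*
$$|\check y_r-\hat y_r|=O_P\big(\sqrt{\log n/(nMN)}\big).$$

For $M=N=o(n)$, the scale $\chi$ in this example is constant. The example then lies in the original model, with pre-images $\chi t_k$. So the loss of a factor $\sqrt N$ comes from the original procedure and cannot be removed by a better analysis.

## 5 Discussion

The isometry (2) makes some nodes trace the regressor exactly, and auxiliary series help by revealing those nodes. This gives the optimal rate and the exact condition for consistency in Corollary 1.

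Some questions remain. For $n^{1-o(1)}\le q\le n/(128d)^2$ our bounds can differ by a factor of order $\log^2n$, and for larger $q$ we have no lower bound. Theorem 3 concerns the class in which $\chi$ may be random. Theorem 4 covers only dense graphs. The algorithms need $d$ and valid choices of $\rho,\kappa,\omega$. We have not optimized their constants or tested them numerically.

## Appendix A: Background justifications and proofs

### A.1 Background justifications

The constants $c,C>0$ depend only on the fixed parameters and may change from line to line.

**Normalization.** With $\mathcal P=U\Sigma V^T$, put
$$\Gamma=\frac{\Sigma}{\rho\sqrt{m_1m_2}},\qquad X=\sqrt{m_1}\,U\Gamma^{1/2},\qquad Y=\sqrt{m_2}\,V\Gamma^{1/2}.$$
Then $\mathcal P=\rho XY^T$, $X^TX/m_1=Y^TY/m_2=\Gamma$, and $\kappa^{-1}I\preceq\Gamma\preceq I$. A row $x_{ki}$ of $X$ satisfies $\rho^2m_2\,x_{ki}^T\Gamma x_{ki}\le\rho^2m_2$, so $\|x_{ki}\|^2\le\kappa$. The same holds for the rows of $Y$.

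Since $X_{\mathcal P}=\rho^{1/2}(M/N)^{1/4}X$, equation (2) holds for $X$ with scale $\gamma=\chi\rho^{-1/2}(N/M)^{1/4}$. Moreover $\gamma^2D\ge\Lambda$.

Fix $x_0\in(0,1]$ with $\omega(x_0)\le1/16$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p.
$$\text{every interval of length }x_0\text{ contains at most }N/8\text{ of the }t_k.\tag{4}$$
On this event $v:=\operatorname{Var}t\ge v_0:=x_0^2/8$, and the range of $t$ exceeds $x_0$. Hence
$$D^{-1/2}\le\gamma\le2\sqrt\kappa/x_0,\qquad \tau:=\eta/\gamma\le\psi.\tag{5}$$
In Lemmas 2 and 3 we assume the hypotheses of Proposition 3 and condition on $(t,\mathcal P)$ satisfying (4). In particular, $\tau\to0$ and $\eta\to0$.

**Lemma 1.** *Under Assumption 3, suppose $(t,e)$ is independent of $\epsilon$ and (3) holds for some sequence $\psi\to0$. Then $\operatorname{LS}_r(t+e)-\operatorname{LS}_r(t)=O_P(\psi)$.*

*Proof.* Consider the gaps $|t_{2j}-t_{2j-1}|$ for $j\le s/2$. By Markov's inequality, at least half of them exceed $x$ with probability at least $1-2\omega(2x)$. In that case $\operatorname{Var}_st\ge x^2/12$. Thus $1/\operatorname{Var}_st=O_P(1)$. Also $\operatorname{Cov}_s(y,t)=O_P(1)$.

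Replacing $t$ by $t+e$ changes $t_r-\bar t_s$ and $\operatorname{Var}_st$ by $O_P(\psi)$. It changes the covariance by $\beta\operatorname{Cov}_s(t,e)+\operatorname{Cov}_s(\epsilon,e)$. Given $(t,e)$, this has mean absolute value at most $(|\beta|+\sigma_\epsilon)s^{-1}\sum_{k\le s}|e_k|$. The formula for $\operatorname{LS}_r$ gives the claim. ∎

Let $X_p,Y_p$ consist of the rows of group $p$. Put $\Phi_p=X_p^T\hat U_p/m_1$ and $\Psi_p=Y_p^T\hat V_p/m_2$. Both have norm at most $3\kappa$.

**Lemma 2.** *If $C_0$ is large enough, then w.h.p. there is an orthogonal $Q$ with $\|\Psi_pG_p-Q\|\le C\eta$ and $\|G_p\|\le C$ for all $p$.*

*Proof.* Over the random partition, $\mathbb E\|X_p^TX_p/m_1-\Gamma/4\|_F^2\le\kappa^2/n$, and likewise for $Y_p$. So w.h.p. these eight normalized Gram matrices are all at least $I/(8\kappa)$. Then $\sigma_d(\mathcal P_{pp})\ge\rho\sqrt{m_1m_2}/(8\kappa)$. Also, the rows of $U_p=X_p(X_p^TX_p)^{-1/2}$ have norm at most $3\kappa/\sqrt{m_1}$.

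View $\mathcal A_{pp}$ as a bipartite graph on $m$ vertices. Its row sums are independent, and each exceeds $2m\rho$ with probability at most $e^{-m\rho/3}$. By Chebyshev's inequality, more than $5/\rho$ rows are removed with probability at most $C/m$. The same holds for columns. The absent loops contribute $\|\mathbb E\mathcal A_{pp}-\mathcal P_{pp}\|\le\rho\sqrt{NM}$. Theorem 1 now shows that w.h.p. the trimmed matrix satisfies
$$\frac{\|\mathcal A'_{pp}-\mathcal P_{pp}\|}{\sigma_d(\mathcal P_{pp})}\le C\delta_0,\qquad \delta_0=C_0^{-1/2}+n^{-1}.$$
Wedin's theorem gives $\|\hat U_p/\sqrt{m_1}-U_pO\|_F\le C\delta_0$ for an orthogonal $O$, because projecting the rows cannot increase this distance. Hence $\Phi_p$ is within $C\delta_0$ of $(X_p^TX_p/m_1)^{1/2}O$. For large $C_0$, its singular values therefore lie in $[c,C]$. The same argument applies to $\Psi_p$.

Condition on the partition and the blocks of offset 0. The remaining blocks are independent and contain no loop positions, so
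$$\mathbb EL_{pp'}=X_p\Psi_{p'},\qquad \mathbb ER_{pp'}=Y_{p'}\Phi_p,\qquad \mathbb EZ_{pp'}=\Phi_p^T\Psi_{p'}.$$
The $G_p$ are functions of the following sixteen $d\times d$ matrices:
$$Z_{p,p+1},\quad Z_{p,p+2},\quad L_{p,p+1}^TL_{p,p+2}/m_1,\quad R_{p-1,p}^TR_{p-2,p}/m_2.$$

Every entry of these has variance at most $C/(\rho m_1m_2)=C/(nND)$. For the first two types, the entry is a linear form in independent Bernoulli variables. For the third, it is $m_1^{-1}$ times a sum of at most $m_1$ independent products. The two factors in each product are independent, with bounded means and variances at most $C/(\rho m_2)\le C$. The fourth type is symmetric to the third. By Chebyshev's inequality, all entries are w.h.p. within $\eta$ of their means.

When the sixteen matrices are replaced by their means, steps 4 and 5 give
$$T_p=\Psi_p^{-1}\Psi_0,\quad T'_p=\Phi_p^{-1}\Psi_0^{-T},\quad \Gamma_X=\Psi_0^T\Gamma\Psi_0,\quad \Gamma_Y=\Psi_0^{-1}\Gamma\Psi_0^{-T}.$$
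Thus $W=(\Psi_0^T\Psi_0)^{-1}$, and $\Psi_pG_p=\Psi_0(\Psi_0^T\Psi_0)^{-1/2}=:Q$ is orthogonal. These means lie in a fixed compact subset of the open set on which steps 4 and 5 define a smooth map. That map is bounded and Lipschitz on a fixed neighborhood of the compact set, which proves the lemma. ∎

**Lemma 3.** *Let $S_{ij}=\operatorname{Cov}(x_{\cdot i},x_{\cdot j})$. There is $C_2=C_2(d,\kappa,\omega)$ such that w.h.p.*
$$\max_{i,j}\|\hat S_{ij}-Q^TS_{ij}Q\|\le C_2\gamma\eta.$$

*Proof.* Condition on the partition and the blocks of offset 0, and fix $i,j$. Write $\ell^{[1]}_{ki}=\mu_k+\xi_k$ and $\ell^{[2]}_{kj}=\mu'_k+\xi'_k$ as mean plus noise. Both sequences of means have diameter at most $C\gamma$, and $\|\mu_k\|\le B/2$.

Each noise coordinate is a sum of independent centered terms bounded by $C/D$, with total variance at most $C/D$. For fixed scalars $a_k$, Bernstein's inequality gives
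$$\Big\|\frac1N\sum_ka_k\xi_k\Big\|\le C\big(\eta\operatorname{rms}(a)+\eta^2\max_k|a_k|\big)\tag{6}$$
with probability at least $1-Cn^{-3}$, and likewise for $\xi'$. With $\varphi(x)=\min(x,x^2)$, it also gives $\mathbb Ee^{c_0D\varphi(\|\xi_k\|)}\le2$ for some $c_0>0$, and $\mathbb E\|\xi_k\|^4\le C/D^2$.

Put $\zeta_k=\Pi_B\ell^{[1]}_{ki}-\mu_k$. Then
$$\|\zeta_k\|\le\min(\|\xi_k\|,2B),\qquad \|\xi_k-\zeta_k\|\le\|\xi_k\|\,1\{\|\xi_k\|>B/2\}.$$
Since $B\ge2$, we have $\|\zeta_k\|^2\le2B\varphi(\|\xi_k\|)$. With $\lambda=c_0D/(4B)$, it follows that
$$\mathbb Ee^{c_0D\|\xi_k-\zeta_k\|/2}\le1+2e^{-c_0DB/4},$$
$$\mathbb Ee^{\lambda\|\zeta_k\|^2}\le1+\lambda\,\mathbb E\big[\|\xi_k\|^2e^{c_0D\varphi(\|\xi_k\|)/2}\big]\le1+C\lambda/D.$$
By (5), $B\eta=6\kappa^2(\eta+D^{-1/2})\le C\gamma$. Independence over $k$ and Markov's inequality now give, with probability at least $1-2n^{-3}$,
$$\frac1N\sum_k\|\xi_k-\zeta_k\|\le C\Big(\frac1{D^2B}+\eta^2\Big)\le C\eta,\qquad \operatorname{rms}(\zeta)^2\le C\Big(\frac1D+B\eta^2\Big)\le C\gamma^2.\tag{7}$$

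Decompose
$$\operatorname{Cov}(\mu+\zeta,\mu'+\xi')-\operatorname{Cov}(\mu,\mu')=\operatorname{Cov}(\xi,\mu')+\operatorname{Cov}(\zeta-\xi,\mu')+\operatorname{Cov}(\mu+\zeta,\xi').$$
The first two terms are $O(\gamma\eta)$, by (6) and (7) respectively. For the third, condition on the blocks of offset 1 and apply (6) to $\xi'$. The centered weights have root mean square at most $C\gamma$ and maximum at most $2B$. So this term is $O(\gamma\eta+B\eta^2)=O(\gamma\eta)$.

Take a union bound over $i,j$ and multiply on both sides by the relevant matrices $G_p$. Lemma 2 and $\|S_{ij}\|\le\gamma^2\le C\gamma$ finish the proof. ∎

The next lemma uses lateration from anchor points, an idea also used by Arias-Castro and Vishwanath (2023).

**Lemma 4.** *Suppose (4) holds and $\max_{k,j}|\hat\Delta_{kj}-|t_k-t_j||\le\varepsilon$. After a translation and possibly a reflection, every raw stress embedding $z$ satisfies $\max_k|z_k-t_k|\le C\varepsilon$.*

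*Proof.* For any real $w$,
$$\big||w-t_j|-|t_k-t_j|\big|=\min(|w-t_k|,|w+t_k-2t_j|),$$
and $|w+t_k-2t_j|\ge|w-t_k|-2$. Hence
$$\big||w-t_j|-|t_k-t_j|\big|\ge x_0|w-t_k|/3\tag{8}$$
unless $t_j$ lies in the interval of length $x_0$ centered at $(w+t_k)/2$.

Let $\delta_{kj}=||z_k-z_j|-|t_k-t_j||$. Comparing the stress of $z$ with that of $t$ gives $N^{-2}\sum\delta_{kj}^2\le4\varepsilon^2$. Call $j$ good if $\operatorname{rms}(\delta_{\cdot j})\le4\varepsilon$. At most $N/4$ indices are not good. Fix a good $a$. At most $N/4$ indices $b$ have $\delta_{ab}>8\varepsilon$, and at most $N/4$ have $|t_a-t_b|\le x_0$. Choose a good $b$ with neither property.

Move $z$ so that $z_a=t_a$ and $|z_b-t_b|\le8\varepsilon$, and put $e=z-t$. For each $k$, (8) applies with $w=z_k$ and some $j\in\{a,b\}$. So $|e_k|\le C(\delta_{ka}+\delta_{kb}+\varepsilon)$, and $\operatorname{rms}(e)\le C\varepsilon$.

Replacing the single coordinate $z_k$ by $t_k$ cannot lower the stress. Therefore
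$$\sum_{j\ne k}(|z_k-z_j|-\hat\Delta_{kj})^2\le\sum_j(|e_j|+\varepsilon)^2\le CN\varepsilon^2.$$
It follows that $\sum_{j\ne k}(|z_k-t_j|-|t_k-t_j|)^2\le CN\varepsilon^2$. By (4) and (8), at least $N/2$ of these terms are at least $x_0^2e_k^2/9$. ∎

### A.2 Proofs of theoretical results

**Proof of Proposition 1.** Choose a node attaining (2) for the two series with extreme values of $t$. List its rows in increasing order of $t$. Each step has length at most $\chi$ times the corresponding gap in $t$. The distance between the endpoints equals the sum of these bounds. So every bound is attained, and equality in the triangle inequality forces all steps to have the same direction. The same reasoning applies to any witness. ∎

**Proof of Proposition 2.** We use a discrete form of Hoeffding's covariance identity. Order the indices so that $t$ is nondecreasing. Both sequences $g^\pm=t\pm f$ are nondecreasing. Write $g^\pm=g^\pm_1+\sum_ja^\pm_jh_j$, where $h_j(k)=1\{k>j\}$ and $a_j^\pm\ge0$.

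With $\pi_j=j/N$, we have $\operatorname{Gini}(g^\pm)=2\sum_ja^\pm_j\pi_j(1-\pi_j)$. For $j\le j'$,
$$\operatorname{Cov}(h_j,h_{j'})=\pi_j(1-\pi_{j'})\ge\pi_j(1-\pi_j)\,\pi_{j'}(1-\pi_{j'}).$$
Consequently
$$\operatorname{Var}t-\operatorname{Var}f=\operatorname{Cov}(g^+,g^-)\ge\tfrac14\operatorname{Gini}(g^+)\operatorname{Gini}(g^-).$$
The two Gini factors sum to $2\operatorname{Gini}(t)$, so the larger is at least $\operatorname{Gini}(t)$. This bounds the smaller as claimed. ∎

**Proof of Proposition 3.** Work on the events of Lemmas 2 and 3, and take $C_1=4C_2/\sqrt{v_0}$. These events do not involve the blocks of offset 3.

*Selection.* By (2) and Proposition 1, $\lambda_{\max}(S_{ii})\le\gamma^2v$, with equality for witnesses. Hence $|\hat\lambda-\gamma^2v|\le C_2\gamma\eta$, and eventually $\gamma\sqrt{v_0}/2\le\hat\lambda^{1/2}\le\gamma$. A witness has $\hat\lambda_i\ge\hat\lambda-2C_2\gamma\eta$, so it is selected. Thus $|\mathcal I|\ge q$. Also, every $i\in\mathcal I$ has $\hat\lambda_i\ge\gamma^2(v-C\tau)$.

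*Bias.* For $i$ in group $p$, put $w_i=\Psi_{p+3}G_{p+3}\hat u_i$. Lemma 2 gives $\|w_i-Q\hat u_i\|\le C_3\eta$ for a constant $C_3$. Define
$$f_i(k)=\frac{w_i^Tx_{ki}}{\gamma(1+C_3\eta)}.$$
Each $f_i$ is 1-Lipschitz in $t$. By Lemma 3, uniformly in $i,j$,
$$\operatorname{Cov}(f_i,f_j)=\gamma^{-2}\hat u_i^T\hat S_{ij}\hat u_j+O(\tau).\tag{9}$$
So $\operatorname{Var}f_i\ge v-C\tau$ for $i\in\mathcal I$. Since $\operatorname{Gini}(t)\ge2v_0$, Proposition 2 provides signs $\varsigma_i$ with $\operatorname{Gini}(t-\varsigma_if_i)\le C\tau$.

We have $|\operatorname{Cov}(a,g)|\le\operatorname{Gini}(g)/2$ whenever $a$ has range at most one. Hence $\operatorname{Cov}(f_i,f_{i^*})=\varsigma_i\varsigma_{i^*}v+O(\tau)$. By (9) and the sign rule, all the $\varsigma_i$ equal a common $\varsigma$. Therefore
$$\frac{\varsigma\check z_k}{\gamma(1+C_3\eta)}=t_k-g_k+\nu_k,\qquad g=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}(t-\varsigma f_i),$$
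where $\nu$ is the contribution of the noise at offset 3. The sequence $g$ is nondecreasing in $t$, has range at most 2, and satisfies $\operatorname{Gini}(g)\le C\tau$.

*Noise.* Given everything except the blocks of offset 3, $\nu_k$ is an average of $|\mathcal I|$ independent centered variables. Each has variance at most $C/(\gamma^2D)$. So the conditional second moment of $\nu_k$ is at most $C/(q\Lambda)$, and $\nu$ satisfies (3).

*Passing to the labeled and target series.* Subtract a median from $g$. Then $|g_k|\le2$ and $N^{-1}\sum_k|g_k|\le\operatorname{Gini}(g)$. Moreover, $|g|$ is a nonnegative combination of indicators of initial and final segments $I$ in the order of $t$. For any nonempty $J\subseteq[N]$, this gives
$$\frac1{|J|}\sum_{k\in J}|g_k|\le C\tau K_J,\qquad K_J=\max_I\frac{N|I\cap J|}{|I||J|}.$$

We bound $K_J$ by the standard argument for Daniels' inequality. Unconditionally, the ranks of $t$ form a uniform permutation. For deterministic $J$, the proportion of the $j$ lowest indices that lie in $J$ is a reverse martingale in $j$, with mean $|J|/N$. The same holds for the $j$ highest. Doob's inequality gives $\mathbb P(K_J>x)\le2/x$. Taking $J=[s]$ and $J=\{r\}$ shows that $g$ satisfies (3), and hence so does $e=\nu-g$. ∎

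**Proof of Theorem 2.** Combine Proposition 3, Lemma 1 and the affine invariance of $\operatorname{LS}_r$. ∎

**Proof of Theorem 3.** Split the nodes into $d$ communities of sizes $n_g\ge n/(2d)$. Given numbers $\phi_{ki}\in[1/4,1/2]$, set $P^{(k,l)}_{ij}=\rho\phi_{ki}$ if $i,j$ share a community, and zero otherwise.

Let $\phi^{(g)}$ collect the $\phi_{ki}$ of community $g$. The nonzero singular values of $\mathcal P$ are $\rho\|\phi^{(g)}\|\sqrt{n_gM}\ge\rho n\sqrt{NM}/(8d)$, so Assumption 1 holds. Up to a common orthogonal map, row $(k,i)$ of $X_{\mathcal P}$ is $\chi_g\phi_{ki}$ times the $g$th coordinate vector, where
$$\chi_g=\frac{\rho^{1/2}(n_gM)^{1/4}}{\|\phi^{(g)}\|^{1/2}}\ge\rho^{1/2}(M/N)^{1/4}.$$
Put $\gamma_0=\sqrt{\Lambda/D}\le1/8$, so that $(\chi_1\gamma_0)^2n\sqrt{NM}\ge\Lambda$. Outside community 1 we always take $\phi_{ki}=1/4$.

Given $t$, the oracle slope $\hat b$ is normal with mean $\beta$. Hence $\mathbb P(|\hat b|\ge|\beta|)\ge1/2$.

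*The first term.* Let the $t_k$ be uniform. Set $\phi_{ki}=1/4+\gamma_0t_k$ for $q$ nodes of community 1, and $\phi_{ki}=1/4$ for the rest. All three assumptions hold.

Condition on the responses and on $(t_k)_{k\ne r}$, with $|\hat b|\ge|\beta|$. Let $h=1/(4\sqrt{q\Lambda})$. The Kullback–Leibler divergence between Bernoulli laws is at most $(p-p')^2/(p'(1-p'))$. So the laws of $\mathcal A$ at $t_r=u$ and $t_r=u+h$ have divergence at most $8q\Lambda h^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

The two values of $\hat y_r$ differ by at least $|\beta|h$. The two probabilities of an error of at least $|\beta|h/2$ therefore sum to at least $1/2$. Integrating over $u\in[0,1-h]$ gives conditional error probability at least $3/16$. The unconditional probability is at least $3/32>1/12$.

*Two priors.* We use an explicit version of the Chebyshev construction of Carpentier et al. (2021). Put
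$$L=\lceil8\log n\rceil,\qquad b=\tfrac18\big(\log(n/q)/L\big)^2,\qquad z_j=\cos(j\pi/L)\quad(0\le j\le L).$$
Let $w_j$ be the Lagrange weights for which $F(1+b)=\sum_jw_jF(z_j)$ holds for all polynomials $F$ of degree at most $L$. Their product formula shows that $w_j$ has sign $(-1)^j$ and that $w_0\ge1$. Taking $F$ to be the Chebyshev polynomial of degree $L$ gives
$$\sum_j|w_j|=\cosh\big(L\operatorname{arcosh}(1+b)\big)\le e^{L\sqrt{2b}}=\sqrt{n/q}.$$

Consider two measures. The first has mass $w_j$ at $z_j$ for even $j$. The second has mass $|w_j|$ at $z_j$ for odd $j$, and mass one at $1+b$. They have equal moments of orders $0,\dots,L$. Normalize them and push them forward by $z\mapsto a(z-1)$, where
$$a=c_1\min\big(\sqrt{\log n/(N\Lambda)},\,s^{-1/2}\big),\qquad c_1\le1/6.$$
This gives probability measures $\mu_0,\mu_1$ on $[-2a,2a]$ with equal first $L$ moments. Their largest support points are $\delta_0=0$ and $\delta_1=ab$. Each of these points carries mass at least $\sqrt{q/n}$.

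*Two models.* For $H\in\{0,1\}$, draw i.i.d. uniform $u_k$. Independently draw i.i.d. $\theta_i\sim\mu_H$ for the nodes of community 1, conditioned on at least $q$ of them equaling $\delta_H$. Before conditioning, this count is binomial with mean at least $\sqrt{qn}/(2d)\ge64q$. So the conditioning removes probability at most $e^{-8}$. Set
$$\phi_{ki}=\tfrac14+\gamma_0(u_k+\theta_iu_k^2),\qquad t_k=\frac{u_k+\delta_Hu_k^2}{1+\delta_H}.$$
Then $\phi_{ki}\in[1/4,1/2]$, and
$$|\phi_{ki}-\phi_{ji}|=\gamma_0|u_k-u_j|\,\big(1+\theta_i(u_k+u_j)\big).$$
This is largest when $\theta_i=\delta_H$. So (2) holds with $\chi=\chi_1\gamma_0(1+\delta_H)$ and at least $q$ witnesses. The $t_k$ are i.i.d. with density at most 2. Both models therefore satisfy the assumptions.

*The models are close.* Fix $u$, and ignore the conditioning on $\theta$ for now. The random entries in the rows of one node are independent Bernoulli$(p_e+\theta h_e)$ variables, with
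$$I:=\sum_e\frac{h_e^2}{p_e(1-p_e)}\le8N\Lambda.$$
Their likelihood ratios $\mathcal L_\theta$ relative to $\theta=0$ satisfy
$$\mathbb E_{\theta=0}[\mathcal L_\theta\mathcal L_{\theta'}]=\prod_e\Big(1+\frac{\theta\theta'h_e^2}{p_e(1-p_e)}\Big)=\sum_mE_m(\theta\theta')^m,\qquad 0\le E_m\le\frac{I^m}{m!}.$$
Since $4a^2I\le\log n$, the squared $L^1$ distance between the two mixtures for one node is at most
$$\sum_{m>L}E_m\Big(\int\theta^m\,d(\mu_1-\mu_0)\Big)^2\le4\sum_{m>L}\frac{(\log n)^m}{m!}\le4e^{-L}n^{e}\le4n^{-5}.$$

Different nodes are independent given $u$. Also, the two values of each $t_k$ differ by at most $\delta_1/4$. Restoring the conditioning, the laws $\mathbb P_0,\mathbb P_1$ of $(u,\mathcal A,y)$ satisfy
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le n^{-3/2}+2e^{-8}+\frac{|\beta|\delta_1\sqrt s}{8\sigma_\epsilon}\le\frac1{16}$$
when $c_1=c_1(\beta,\sigma_\epsilon)$ is small enough.

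*The targets are separated.* The two oracle predictions $\hat y^{(0)},\hat y^{(1)}$ are functions of $(u,y)$. Given $(u_k,y_k)_{k\le s}$, their difference is a quadratic in $u_r$. With $\mathbb P_1$-probability at least $1/2$, its leading coefficient has modulus at least $|\beta|\delta_1/2$.

A monic quadratic has modulus below $1/64$ only within distance $1/8$ of a complex root, and hence on a real set of length at most $1/2$. Thus
$$\mathbb P_1\big(|\hat y^{(1)}-\hat y^{(0)}|\ge|\beta|\delta_1/128\big)\ge1/4.$$
It follows that
$$\sum_{H=0,1}\mathbb P_H\big(|y^\circ-\hat y^{(H)}|\ge|\beta|\delta_1/256\big)\ge\tfrac14-\tfrac1{16}.$$
One summand is at least $3/32$. Finally, $\delta_1$ is at least a constant times the second term of $\underline\psi$. ∎

**Proof of Corollary 1.** Under these hypotheses, $\underline\psi\ge c\min(\psi,1)$. If $\psi\not\to0$, Theorem 3 rules out uniform consistency. If $\psi\to0$, Theorems 2 and 3 match. The remaining statements follow from (1). ∎

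**Proof of Theorem 4(a).** The row-wise bound we need is of the kind proved by Baum et al. (2024). We derive it under our assumptions by a row-sum argument in the spirit of Fan et al. (2018).

Put $F=(\mathcal A\mathcal A^T-\mathcal P\mathcal P^T)/(m_1m_2)$ and $\varepsilon_0=\sqrt{\log n/m_2}$. An off-diagonal entry of $\mathcal A\mathcal A^T$ is a sum of $m_2$ independent Bernoulli variables. Its mean is within $2M$ of the corresponding entry of $\mathcal P\mathcal P^T$. The diagonal entries of $F$ have modulus at most $1/m_1$. Since $M\le\sqrt{m_2}\le m_1\le n^2$, Hoeffding's inequality shows that w.h.p. every absolute row sum of $F$ is at most $C\varepsilon_0$. In particular, $\|F\|\le C\varepsilon_0$.

Define $\hat U,\hat\Gamma,\hat X$ from $\mathcal A$ as $U,\Gamma,X$ were defined from $\mathcal P$. With $H=U^T\hat U$,
$$\hat U\hat\Gamma^2=U\Gamma^2H+F\hat U.\tag{10}$$
Weyl's inequality gives $cI\preceq\hat\Gamma\preceq CI$. Since $\|F\hat U\|_{2,\infty}\le C\varepsilon_0\|\hat U\|_{2,\infty}$, equation (10) yields $\|\hat U\|_{2,\infty}\le C/\sqrt{m_1}$. It then yields
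$$\|\hat X-X\Gamma^{3/2}H\hat\Gamma^{-3/2}\|_{2,\infty}\le C\varepsilon_0.$$

Multiplying (10) by $U^T$ gives $|H_{ij}||\hat\Gamma_{jj}-\Gamma_{ii}|\le C\varepsilon_0$. So $\Gamma^{3/2}H\hat\Gamma^{-3/2}=H+O(\varepsilon_0)$. Multiplying (10) by $I-UU^T$ gives $\|(I-UU^T)\hat U\|\le C\varepsilon_0$, so $H^TH=I+O(\varepsilon_0^2)$. Hence $\|\hat X-XO\|_{2,\infty}\le C\varepsilon_0$ for an orthogonal $O$.

After a common rescaling, the dissimilarities are therefore within $C\varepsilon_0/\gamma\le C\sqrt{\log n/\Lambda}$ of $|t_k-t_j|$. Apply Lemmas 4 and 1. ∎

**Proof of Theorem 4(b).** Write $p_k=\varrho(1+t_k)/4\in[1/7,2/3]$, and note that $\varrho\to1$ in probability. Assumption 1 holds with $d=\rho=1$ and $\kappa=7$. The rows of $X_{\mathcal P}$ are $p_k(M/N)^{1/4}\operatorname{rms}(p)^{-1/2}$. This gives the stated $\chi$, $\Lambda$ and $q$, and Theorem 2 gives the bound for $\check y_r$.

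*The embedding.* Let $E=\mathcal A-\mathcal P$ and $w=\mathbf 1/\sqrt{m_2}$. Let $(\hat\sigma,\hat u,\hat w)$ be the top singular triple of $\mathcal A$.

Given $t$ and row $a$, the entries $(EE^T)_{aa'}$ with $a'\ne a$ are independent. Their means have modulus at most $M\le\sqrt{m_2}$. By Hoeffding's inequality they satisfy $\mathbb E\exp(c(EE^T)_{aa'}^2/m_2)\le2$. So w.h.p., for every $a$,
$$\sum_{a'\ne a}(EE^T)_{aa'}^2\le Cm_1m_2.$$
Also $(EE^T)_{aa}\le m_2$. Part (a) gives $\|\hat u\|_\infty\le C/\sqrt{m_1}$ and $\hat\sigma\ge c\sqrt{m_1m_2}$. Consequently $\|E\|=o(\hat\sigma)$ and $\|EE^T\hat u\|_\infty\le C\hat\sigma$.

We have $\hat w=a_0w+E^T\hat u/\hat\sigma$ for a scalar $a_0$. After a choice of sign, both $a_0$ and $w^T\hat w$ tend to one. Now $X_{\mathcal A}$ is proportional to
$$\mathcal A\hat w=\mathcal P\hat w+a_0Ew+EE^T\hat u/\hat\sigma.$$
Let $\xi_{ki}$ be the centered sum of row $(k,i)$, divided by $\sqrt{m_2}$. W.h.p. $\max|\xi_{ki}|\le C\sqrt{\log n}$. Up to a common factor, the entries of $X_{\mathcal A}$ thus equal
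$$1+t_k+4m_2^{-1/2}\big(\xi_{ki}+o_P(\sqrt{\log n})\big),$$
uniformly in $k,i$. Let $\hat\Delta$ denote the dissimilarities on this scale.

*The dissimilarities.* We use Kolmogorov's exponential bounds (Petrov, 1995, Chapter 7). A sum of independent, centered, uniformly bounded variables with total variance $V$ exceeds $x\sqrt V$ with probability $e^{-(1+o(1))x^2/2}$, provided $x\to\infty$ and $x=o(\sqrt V)$.

Given $t$ and $j\ne k$, the differences $\xi_{ki}-\xi_{ji}$ are independent over $i$. So, for either sign,
$$\frac{\max_i\pm(\xi_{ki}-\xi_{ji})}{\sqrt{2\log n}}-b(t_k,t_j)\to^P0,$$
where
$$b(x,x')=\sqrt{V_0(x)+V_0(x')},\qquad V_0(x)=(1+x)(3-x)/16.$$
Put $\varepsilon=\sqrt{32\log n/m_2}$. The pairs $(k,j)$ are exchangeable, and w.h.p. all the ratios above are bounded by a constant. Hence, for each $k\in[s]\cup\{r\}$,
$$\frac1N\sum_j\big|\hat\Delta_{kj}-|t_k-t_j|-\varepsilon b(t_k,t_j)\big|=o_P(\varepsilon).\tag{11}$$

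*The stress minimizer.* Let $\varsigma_{kj}=-\varsigma_{jk}$ be the signs of a linear order compatible with $\hat z$. In the cross term of the stress, replace $|z_k-z_j|$ by $\varsigma_{kj}(z_k-z_j)$. This gives a quadratic majorant that equals the stress at $\hat z$. So $\hat z$ minimizes the quadratic, which gives the classical formula (Defays, 1978)
$$\hat z_k-\bar{\hat z}=\frac1N\sum_j\hat\Delta_{kj}\varsigma_{kj}.$$
By Lemma 4, after a possible reflection, $\varsigma_{kj}=\operatorname{sign}(t_k-t_j)$ unless $|t_k-t_j|\le C\varepsilon$. There are $o_P(N)$ such indices $j$, and each has $\hat\Delta_{kj}\le C\varepsilon$. Equation (11) and the law of large numbers give
$$\hat z_k-\bar{\hat z}=t_k-\bar t+\varepsilon h(t_k)+o_P(\varepsilon),\qquad h(x)=\int_0^1b(x,x')\operatorname{sign}(x-x')\,dx'.$$
The function $h$ is analytic on a neighborhood of $[0,1]$. Since $V_0'\ge0$ on $[0,1]$ and $V_0'(1)=0$,
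$$h'(0)\le2b(0,0)<2b(1,1)=h'(1).$$
So $h$ is not affine.

*The prediction.* Differentiating $\operatorname{LS}_r$ at $t$ gives
$$(\tilde y_r-\hat y_r)/\varepsilon=\hat b\,h(t_r)+a'+b't_r+o_P(1).$$
Here the oracle slope $\hat b$ and the coefficients $a',b'$ depend only on $(t_k,y_k)_{k\le s}$. The law of the leading term does not depend on $n,M,N$. Almost surely $\hat b\ne0$, and $h$ agrees with any affine function at only finitely many points of $[0,1]$. Since $t_r$ is uniform and independent of the labeled data, the leading term is almost surely nonzero. ∎
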